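\documentclass[10pt,a4paper,twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\rv}{\mathbf{r}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Qat}{\mathcal{Q}}
\newcommand{\RACO}{R_{\mathrm{ACO}}}
\newcommand{\RNCO}{R_{\mathrm{NCO}}}

\begin{document}

\title{A Simpler Optimality Proof of the Modified Decomposition Algorithm for Asymptotic Communication for Omniscience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ding, Chan, Zhou, Kennedy and Sadeghi on their modified decomposition algorithm (MDA) for asymptotic communication for omniscience (CO). The theorem states that the algorithm returns the minimum sum-rate, an optimal rate vector and the fundamental partition, and that its estimates of the minimum sum-rate converge monotonically from below. The proof consists of two applications of the submodular inequality and one algebraic identity. The first application shows that the computed rates satisfy the constraints that the algorithm never examines. The second shows that the computed partition is the finest optimal one. We do not use the principal partition sequence, the theory of base polyhedra or strong duality. The partition formula for the minimum sum-rate and the existence of the fundamental partition, which the original proof imports, are obtained as consequences.
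\end{abstract}

\section{Introduction}

Communication for omniscience (CO) goes back to Csisz\'ar and Narayan \cite{CN}. Several users each hold one component of a correlated source, and they broadcast messages until every user can reconstruct all components. The rates are real in the asymptotic model. They are integers in the non-asymptotic model, which includes coded cooperative data exchange (CCDE) \cite{CCDE}. In both models, the aim is to minimize the sum-rate.

The authors in \cite{MDA} solved the asymptotic problem by a modified decomposition algorithm (MDA), adapted from \cite{MAC}. The algorithm passes an estimate of the minimum sum-rate to a subroutine, CoordSatCapFus, which returns a rate vector and a partition of the users. The partition determines the next estimate. The main result, \cite[Theorem IV.1]{MDA}, is that the estimates rise to the minimum sum-rate and that the last call returns an optimal rate vector and the fundamental partition. The theorem reappears in the journal version \cite{Journal}, and the faster parametric algorithm in \cite{PAR} is built on the same subroutine.

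However, the proof in \cite{MDA} rests on a considerable amount of theory. It starts from the partition formula for the minimum sum-rate \cite{ChanZheng,MMI}. It takes convergence from the principal partition sequence (PSP) \cite{Narayanan,MAC}. It justifies the subroutine by reducing a greedy algorithm over all subsets \cite{Fujishige} to one over fused subsets. Finally, it identifies the returned partition through the partial order of an extreme base and the minimal separators of a submodular system \cite{BCT,Fujishige}. As summarized in \cite[Section II-B]{PAR}, the journal version also relies on the PSP and on this reduction.

Some parts of the problem have direct treatments. The greedy algorithm without fusion is analyzed in \cite{FT} and \cite[Chapter 48]{Schrijver}. For graphs, the authors in \cite{Potts} give an elementary proof that a fusion procedure finds an optimal partition, but they do not obtain a rate vector or show that the partition is the finest. Recently, the authors in \cite{PB} reproved the partition formula by linear programming duality, uncrossing and a perturbation of the source. Their proof does not concern an algorithm.

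In this paper, we prove the whole of \cite[Theorem IV.1]{MDA}, for every source and every ordering of the users, from the submodularity of entropy alone. We work with the slack of the final rate vector in each constraint. A set of negative slack could always be enlarged by a \emph{union}, so no such set exists. A computed block that is cut by an optimal partition could be shrunk by an \emph{intersection}, so no block is cut. It follows that each call either raises the estimate or returns a rate vector that certifies its optimality. The complete proof is Section~\ref{sec:prelim} together with Appendix~\ref{app:main}. We also derive, in a few lines each, the results of \cite{MDA} on integer rates (for integer-valued entropies), weighted sum-rates and worst-case complexity.

The algorithm and these results are due to \cite{MDA}, and our tools are classical. Uncrossing tight sets and comparing a feasible vector with a partition are standard for Dilworth truncation \cite{FT,Schrijver}. The union step is a one-block form of the inequality in \cite[Lemma A.1]{MDA}, and fusion itself appears in \cite{Narayanan,Potts}. The outer loop is Dinkelbach's method \cite{Dinkelbach}, as used for network strength in \cite{Cunningham}. Our contribution is to apply these tools directly to the fused recursion, including its tie-breaking rule, so that none of the structure theory above is needed.

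\section{System Model}
\label{sec:system}

Let $V$ be a set of $m\geq 2$ users. User $i$ observes the component $\mathsf{Z}_i$ of a discrete memoryless source of finite entropy. For $X\subseteq V$, we write $H(X)$ for the entropy of $(\mathsf{Z}_i : i\in X)$. For a vector $\rv_V=(r_i : i\in V)$, we write $r(X)=\sum_{i\in X}r_i$. Following \cite{CN,MDA}, we call $\rv_V$ \emph{achievable} if it satisfies the Slepian-Wolf constraints
\begin{equation}\label{eq:SW}
  r(X)\geq H(V)-H(V\setminus X),\quad \forall X\subsetneq V.
\end{equation}

In the asymptotic model, $\RACO(V)$ is the minimum of $r(V)$ over all achievable real vectors, and $\mathscr{R}^*_{\mathrm{ACO}}(V)$ is the set of achievable vectors that attain it. In the non-asymptotic model, $H$ is integer-valued, and $\RNCO(V)$ is the minimum over all achievable integer vectors.

\begin{example}\label{ex:main}
Let $V=\{1,2,3,4\}$ and
\[
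  \mathsf{Z}_1=\mathsf{Z}_2=\mathsf{Z}_3=\mathsf{W}_a,\qquad \mathsf{Z}_4=\mathsf{W}_b,
\]
where $\mathsf{W}_a$ and $\mathsf{W}_b$ are independent fair bits. Each bit has to be broadcast once. So $\RACO(V)=2$, and $(1,0,0,1)$ is an optimal rate vector.
\end{example}

\section{Preliminaries}
\label{sec:prelim}

In this section, we fix the notation and verify three familiar facts, \eqref{eq:ach}, \eqref{eq:identity} and \eqref{eq:lower}.

\subsection{Submodularity and Achievability}

The only property of entropy that we use is submodularity: for all $X,Y\subseteq V$,
\begin{equation}\label{eq:sub}
  H(X\cup Y)+H(X\cap Y)\leq H(X)+H(Y).
\end{equation}
For real $\alpha$ and nonempty $X\subseteq V$, let
\[
  f_\alpha(X)=\alpha-H(V)+H(X).
\]
This function is written $f^{\#}_\alpha$ in \cite{MDA}. If $r(V)=\alpha$, the constraint \eqref{eq:SW} on $V\setminus X$ reads $\alpha-r(X)\geq H(V)-H(X)$. Hence a vector with $r(V)=\alpha$ is achievable if and only if
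\begin{equation}\label{eq:ach}
  r(X)\leq f_\alpha(X)\quad\text{for all nonempty } X\subseteq V.
\end{equation}

\subsection{Minimum Sum-rate and Fundamental Partition}

Let $\Pi(V)$ be the set of partitions of $V$ into nonempty blocks, and let $\Pi'(V)$ consist of those with at least two blocks. A partition $\Pat$ \emph{refines} $\Qat$ if each block of $\Pat$ lies in a block of $\Qat$. The \emph{finest} member of a family of partitions is one that refines every member. It is unique if it exists.

Write $f_\alpha[\Pat]=\sum_{X\in\Pat}f_\alpha(X)$, so that $f_\alpha[\{V\}]=\alpha$. Minimizing $f_\alpha[\cdot]$ over $\Pi(V)$ is the Dilworth truncation problem. For $\Pat\in\Pi'(V)$, define
\[
  \rho(\Pat)=\sum_{X\in\Pat}\frac{H(V)-H(X)}{|\Pat|-1}.
\]
Then $f_\alpha[\Pat]=|\Pat|\alpha-(|\Pat|-1)\rho(\Pat)$, that is,
\begin{equation}\label{eq:identity}
  f_\alpha[\Pat]-\alpha=(|\Pat|-1)\bigl(\alpha-\rho(\Pat)\bigr).
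\end{equation}
If an achievable vector has sum-rate $\alpha$, summing \eqref{eq:ach} over the blocks of $\Pat$ shows that the left side of \eqref{eq:identity} is nonnegative. Therefore,
\begin{equation}\label{eq:lower}
  \rho(\Pat)\leq\RACO(V),\quad\forall\Pat\in\Pi'(V).
\end{equation}
The \emph{fundamental partition} $\Pat^*$ is the finest maximizer of $\rho$ over $\Pi'(V)$ \cite{MMI}. We assume neither that it exists nor that the bound \eqref{eq:lower} is attained.

\section{Algorithm}
\label{sec:algo}

In this section, we restate the two algorithms of \cite{MDA} and the theorem to be proved. Both algorithms take an arbitrary linear ordering of the users. We name the users $1,\dotsc,m$ in that order and let $V_i=\{1,\dotsc,i\}$.

\begin{algorithm}[t]
\small
\caption{MDA \cite{MDA}}\label{algo:MDA}
\KwIn{the ordered set $V$ and an oracle for $H$}
$\Pat\leftarrow\{\{i\}:i\in V\}$ and $\alpha\leftarrow\rho(\Pat)$\;
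$(\rv_V,\Pat^+)\leftarrow\text{CoordSatCapFus}(\alpha)$\;
\While{$\Pat^+\neq\Pat$}{
  $\Pat\leftarrow\Pat^+$ and $\alpha\leftarrow\rho(\Pat^+)$\;
  $(\rv_V,\Pat^+)\leftarrow\text{CoordSatCapFus}(\alpha)$\;
}
return $\rv_V$, $\Pat^+$ and $\alpha$\;
\end{algorithm}

\begin{algorithm}[t]
\small
\caption{CoordSatCapFus \cite{MDA}}\label{algo:Fus}
\KwIn{the ordered set $V$, an oracle for $H$ and a real $\alpha$}
$\Pat_0\leftarrow\emptyset$\;
\For{$i=1$ \KwTo $m$}{
  $r_i\leftarrow\min\{f_\alpha(X)-r(X\setminus\{i\}) : X\text{ is an $i$-candidate}\}$\;
  $B_i\leftarrow$ an inclusion-minimal minimizer of this problem\;
  $\Pat_i\leftarrow\{B\in\Pat_{i-1}:B\cap B_i=\emptyset\}\cup\{B_i\}$\;
}
return $\rv_V$ and $\Pat_m$\;
\end{algorithm}

At the start of iteration $i$, Algorithm~\ref{algo:Fus} holds a partition $\Pat_{i-1}$ of $V_{i-1}$. An \emph{$i$-candidate} is the union of $\{i\}$ with some blocks of $\Pat_{i-1}$, possibly none. The algorithm makes $r_i$ as large as the constraints \eqref{eq:ach} on the $i$-candidates allow. A minimal candidate whose constraint holds with equality becomes the new block $B_i$.

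This is \cite[Algorithm 2]{MDA} in shorter notation. There, $r_i$ starts at $c=\alpha-H(V)$ and is increased once, by the saturation capacity $\hat{\xi}$. Since $\hat{\xi}$ equals the minimum in line 3 less $c$, the constant $c$ cancels. The set $B_i$ is the union of $\{i\}$ with the blocks in the minimal minimizer $U^*$ of \cite{MDA}.

\subsection{Asymptotic Model}

The following is \cite[Theorem IV.1]{MDA}. Our proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{theo:main}
For every source as in Section~\ref{sec:system} and every ordering of the users, the MDA algorithm is well defined and stops after finitely many iterations. It returns $\RACO(V)$, the fundamental partition $\Pat^*$ and a rate vector $\rv_V\in\mathscr{R}^*_{\mathrm{ACO}}(V)$. The estimates $\alpha$ form a nondecreasing sequence that ends at $\RACO(V)$.
\end{theorem}

In particular, $\Pat^*$ exists, and we recover the partition formula $\RACO(V)=\max_{\Pat\in\Pi'(V)}\rho(\Pat)$ of \cite{ChanZheng}.

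\begin{example}\label{ex:run}
In Example~\ref{ex:main}, the first estimate is $\alpha=\frac43$. Algorithm~\ref{algo:Fus} forms the blocks
\[
  B_1=\{1\},\ B_2=\{1,2\},\ B_3=\{1,2,3\},\ B_4=\{4\}
\]
and returns $\rv_V=(\frac13,0,0,\frac13)$ and $\Pat^+=\{\{1,2,3\},\{4\}\}$. Here $r(V)<\alpha$, and the estimate rises to $\rho(\Pat^+)=2$. The second call returns the same partition with $\rv_V=(1,0,0,1)$. Now $r(V)=\alpha$, and the algorithm stops.

In the second call, the $4$-candidates $\{4\}$ and $V$ tie. Choosing $V$ would give the partition $\{V\}$, for which $\rho$ is undefined. So the minimality of $B_i$ cannot be dropped.
\end{example}

Table~\ref{tab:compare} shows what replaces each part of the original proof. One saving comes from never comparing Algorithm~\ref{algo:Fus} with the greedy algorithm over all subsets. That comparison needs care, because the two minimal minimizers need not coincide, contrary to the last assertion of \cite[Lemma A.1]{MDA}. In iteration $3$ of the first call in Example~\ref{ex:run}, the minimal minimizer over all sets containing user $3$ is $\{1,3\}$, whereas $B_3=\{1,2,3\}$. Both sets lead to the same merged block, and the theorem is not affected.

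\begin{table}[t]
\caption{Ingredients of the two proofs of Theorem~\ref{theo:main}}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.21\columnwidth}p{0.42\columnwidth}p{0.21\columnwidth}}
\hline
Claim & Proof in \cite{MDA} & This paper\\
\hline
The rates satisfy \eqref{eq:ach} & Greedy algorithm over all subsets, restriction to $V_i$, fusion lemma & One union, \eqref{eq:union}\\
The partition is the finest minimizer & Submodularity of the Dilworth truncation, partial order of an extreme base, minimal separators & One intersection, \eqref{eq:intersection}\\
The estimates reach $\RACO(V)$ & Partition formula, principal partition sequence & Identity \eqref{eq:identity}\\
\hline
\end{tabular}
\end{table}

\subsection{Non-asymptotic Model}
\label{sec:NCO}

Run Algorithm~\ref{algo:Fus} with any $\alpha\geq\RACO(V)$. By \eqref{eq:identity} and \eqref{eq:lower}, the minimum of $f_\alpha[\cdot]$ is $f_\alpha[\{V\}]=\alpha$. By Lemma~\ref{lemma:fus} in the appendix, the returned vector has sum-rate $\alpha$ and is achievable.

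Now let $H$ be integer-valued and $\alpha=\lceil\RACO(V)\rceil$. Then line 3 produces only integers, and no achievable integer vector has a smaller sum-rate. Thus $\RNCO(V)=\lceil\RACO(V)\rceil$, and one further call gives an optimal integer vector, as stated in \cite{MDA}.

\section{Minimum Weighted Sum-rate Problem}

The same lemma gives \cite[Theorem V.1]{MDA}. It is the following statement for $\alpha=\RACO(V)$ and, when $H$ is integer-valued, for $\alpha=\RNCO(V)$.

\begin{theorem}
Let the users be ordered so that their weights satisfy $w_1\leq\dotsb\leq w_m$, and let $\alpha\geq\RACO(V)$. The vector $\rv_V$ returned by Algorithm~\ref{algo:Fus} minimizes $\sum_i w_ir_i$ over all achievable vectors of sum-rate $\alpha$.
\end{theorem}

\begin{IEEEproof}
By Section~\ref{sec:NCO}, $\rv_V$ is achievable and has sum-rate $\alpha$. Let $\rv'_V$ be another such vector. By \eqref{eq:ach} and Lemma~\ref{lemma:fus}(a), $r'(B)\leq f_\alpha(B)=r(B)$ for each $B\in\Pat_i$. Hence $r'(V_i)\leq r(V_i)$, with equality for $i=m$. Summation by parts gives
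\[
  \sum_{i=1}^{m}w_i(r'_i-r_i)=\sum_{i=1}^{m-1}(w_{i+1}-w_i)\bigl(r(V_i)-r'(V_i)\bigr),
\]
which is nonnegative.
\end{IEEEproof}

\section{Complexity}

The complexity bound of \cite{MDA} can also be proved without the PSP. We claim that, after any call in Algorithm~\ref{algo:MDA}, $|\Pat^+|\geq|\Pat|$ implies $\Pat^+=\Pat$. This is clear for the first call, where $\Pat$ consists of singletons. For a later call, let $\beta\leq\alpha$ be the previous estimate. By Lemma~\ref{lemma:fus}(b), $\Pat$ and $\Pat^+$ are the finest minimizers of $f_\beta[\cdot]$ and $f_\alpha[\cdot]$, respectively. So,
\begin{align*}
  0&\geq f_\alpha[\Pat^+]-f_\alpha[\Pat]\\
   &=\bigl(f_\beta[\Pat^+]-f_\beta[\Pat]\bigr)+(\alpha-\beta)\bigl(|\Pat^+|-|\Pat|\bigr).
\end{align*}
If $|\Pat^+|\geq|\Pat|$, both terms in the last line are nonnegative, and therefore zero. Each partition then minimizes both functions, so each refines the other. This proves the claim.

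Thus every call but the last lowers the number of blocks, which stays between $2$ and $m$. There are at most $m-1$ calls. By \eqref{eq:sub}, line 3 of Algorithm~\ref{algo:Fus} is a submodular function minimization (SFM) over the subsets of $\Pat_{i-1}$. The total cost is $O(m^2\cdot\mathrm{SFM}(m))$, where $\mathrm{SFM}(m)$ is the cost of finding the minimal minimizer of a submodular function on at most $m$ elements.

\section{Conclusion}

We proved the optimality of the MDA algorithm directly from the submodular inequality. A union argument gave the feasibility of the rates, and an intersection argument gave the finest optimal partition. Comparing the returned sum-rate with the estimate then settled convergence and optimality together. The partition formula and the existence of the fundamental partition followed from the same proof.

\appendices

\section{Proof of Theorem~\ref{theo:main}}
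\label{app:main}

We first analyze one call of the subroutine.

\begin{lemma}\label{lemma:fus}
For every real $\alpha$, the output of Algorithm~\ref{algo:Fus} has the following properties.
\begin{itemize}
\item[(a)] $r(X)\leq f_\alpha(X)$ for all nonempty $X\subseteq V$, with equality for $X=B_1,\dotsc,B_m$.
\item[(b)] The minimum of $f_\alpha[\cdot]$ over $\Pi(V)$ is $r(V)$, and $\Pat_m$ is the finest minimizer.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For nonempty $X$, let $s(X)=f_\alpha(X)-r(X)$ be the slack of the returned vector. By \eqref{eq:sub}, whenever $X\cap Y\neq\emptyset$,
\[
  s(X\cup Y)+s(X\cap Y)\leq s(X)+s(Y).
\]
The rates $r_1,\dotsc,r_i$ do not change after iteration $i$. So lines 3 and 4 say that $s(B_i)=0$ and that, for every $i$-candidate $X$,
\begin{equation}\label{eq:candidate}
  s(X)\geq0,\quad\text{with strict inequality if } X\subsetneq B_i.
\end{equation}
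Say that $X$ \emph{splits} $B$ if $\emptyset\neq X\cap B\neq B$. The $i$-candidates are exactly the sets that have largest element $i$ and split no block of $\Pat_{i-1}$. By line 5, every block of $\Pat_i$ is one of $B_1,\dotsc,B_i$, and so has zero slack.

(a) Suppose that some nonempty $X$ has $s(X)<0$. Choose it with $i=\max X$ as small as possible and, subject to this, with $|X|$ as large as possible. By \eqref{eq:candidate}, $X$ is not an $i$-candidate, so it splits a block $B\in\Pat_{i-1}$. The nonempty set $X\cap B$ lies in $V_{i-1}$, so $s(X\cap B)\geq0$ by the choice of $i$. Hence
\begin{equation}\label{eq:union}
  s(X\cup B)\leq s(X)+s(B)-s(X\cap B)<0.
\end{equation}
But $X\cup B$ has largest element $i$ and is larger than $X$, a contradiction.

(b) For every $\Qat\in\Pi(V)$, part (a) gives
\[
  f_\alpha[\Qat]-r(V)=\sum_{C\in\Qat}s(C)\geq0,
\]
with equality for $\Qat=\Pat_m$. So the minimum is $r(V)$, and every block of every minimizer has zero slack.

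Fix a minimizer $\Qat$. We show by induction on $i$ that $B_i$ lies in a block of $\Qat$. Assume this for all indices below $i$, and let $C\in\Qat$ be the block that contains $i$. Then $C$ splits no block of $\Pat_{i-1}$. Neither does $B_i$, so $B_i\cap C$ is an $i$-candidate. Since $s(B_i\cup C)\geq0$ by (a),
\begin{equation}\label{eq:intersection}
  s(B_i\cap C)\leq s(B_i)+s(C)-s(B_i\cup C)\leq0.
\end{equation}
By \eqref{eq:candidate}, $B_i\cap C=B_i$. This completes the induction, and so $\Pat_m$ refines $\Qat$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}]
Consider a call in Algorithm~\ref{algo:MDA} made with $\Pat\in\Pi'(V)$ and $\alpha=\rho(\Pat)$. The first call is of this kind. Let it return $\rv_V$ and $\Pat^+$. By Lemma~\ref{lemma:fus}(b) and \eqref{eq:identity},
\[
  r(V)=f_\alpha[\Pat^+]\leq f_\alpha[\Pat]=\alpha=f_\alpha[\{V\}].
\]

\emph{Case 1: $r(V)<\alpha$.} Then $\Pat^+$ is neither $\Pat$ nor $\{V\}$, and \eqref{eq:identity} gives $\rho(\Pat^+)>\alpha$. The algorithm continues with a strictly larger estimate.

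\emph{Case 2: $r(V)=\alpha$.} Then $\rv_V$ is achievable by Lemma~\ref{lemma:fus}(a) and \eqref{eq:ach}. With \eqref{eq:lower}, this gives
\[
  \RACO(V)\leq r(V)=\alpha=\rho(\Pat)\leq\RACO(V).
\]
So $\alpha=\RACO(V)$, the vector $\rv_V$ is optimal, and $\alpha$ is the maximum of $\rho$. The minimum of $f_\alpha[\cdot]$ is $\alpha$, so by \eqref{eq:identity} its minimizers in $\Pi'(V)$ are exactly the maximizers of $\rho$. By Lemma~\ref{lemma:fus}(b), $\Pat^+$ refines all of them. In particular it refines $\Pat$, so it belongs to $\Pi'(V)$ and is itself one of them. Thus $\Pat^+$ is the fundamental partition.

In both cases $\Pat^+\in\Pi'(V)$, so every update is defined and every call is of the kind considered. Since $\rho$ takes finitely many values, Case 2 is reached after finitely many strict increases of $\alpha$. If the algorithm does not stop there, it makes one more call with the same $\alpha$. By Lemma~\ref{lemma:fus}(b), that call returns the same sum-rate and the same partition. It is therefore again in Case 2, and the algorithm stops with the stated outputs.
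\end{IEEEproof}

\end{document}
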